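# Virality and the Limits of Misinformation Regulation between Competing Social Media Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominant social media platform can make a news source truthful only if the source cannot take its audience to an unregulated competitor. In the model of Sasaki and Langbort, where news follows shortest paths, highly diffusive news can put the dominant platform in full control. This article shows that the conclusion can reverse when news travels along every path, as an independent cascade. Consider any bounded-degree networks with polynomial growth and no narrow bottlenecks, with no symmetry assumed. Once diffusiveness exceeds a level at which news is uniformly viral, the platform can reduce the source's deceitfulness only by an amount proportional to its own quality of social interaction, however large the network is. Under any stricter rule, the source prefers to leave and can take every user along. On Cayley graphs of finitely presented groups, the same holds above the uniqueness threshold of percolation. Below that threshold, such an exodus is impossible if the competitor offers little social value. On small-world networks (a square torus plus a random matching), an arbitrarily small advantage in social interaction suffices to eliminate misinformation exactly when diffusiveness lies in an interval $[p_*,1/2]$.

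## I. Introduction

When a platform bans a news source or a community, some users follow it elsewhere and carry on there [2]. The platform then loses customers without stopping the content. How strictly it can regulate therefore depends on how many users the source could take away.

Sasaki and Langbort [1] made this tradeoff precise by combining Bayesian persuasion [3] with a coordination game on a network [4]. They defined the strictest effective regulation and analyzed it on lines, star chains, trees, and stochastic block models. One of their findings is that diffusive news can strengthen the regulator. The source then values a large distant audience, whose members receive its posts too rarely to follow it. Their model, however, lets a post reach a user only along a single shortest path.

The aim of this article is to determine whether virality helps or hurts the regulator when every path counts. More precisely, we keep the players, payoffs, and adoption process of [1], and let posts spread as an independent cascade [5]. A viral post may now reach a distant user with substantial probability. This does not by itself make the user move, because only people who have already moved relay posts on the new platform. We must therefore understand diffusion at the frontier of a partially migrated population.

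This study belongs to the theory of content moderation, which includes the analysis of revenue models in [6] and of community formation in [7]. Its main estimate concerns percolation. Estimates of this kind were obtained for lattices by Grimmett and Marstrand [9], and for transitive graphs of polynomial growth by Contreras, Martineau, and Tassion [10]. Candellero and Teixeira [11] treat roughly transitive graphs when the edge probability is close to one. We adapt the strategy of counting contacts between clusters from Diskin et al. [12], the merging scheme of Benjamini and Tassion [13], and Timár's treatment of cutsets through short cycles [14].

This article goes beyond these works in three ways. 1) It proves that viral news defeats regulation on a class of networks specified only by bounded degree, polynomial growth, and the absence of narrow bottlenecks. Virality must be uniform over the network, but neither symmetry nor diffusiveness close to one is needed. 2) On homogeneous networks, it ties mass migration to the uniqueness threshold of percolation, which can lie strictly above the epidemic threshold. 3) On small-world networks, it settles every value of diffusiveness and shows that regulatory power is not monotone.

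Section II presents the model and Section III the general results. We then discuss the assumptions, treat prototypical networks, and allow heterogeneous users. The percolation lemmata are proved in the Appendices.

## II. Model

### A. News information from sender

The persuasion game is that of [1]. The world state is $1$ with probability $\mu$ and $0$ otherwise. A user earns $c$ for correctly guessing $0$ and $1-c$ for correctly guessing $1$, where $0<\mu<c<1/2$. The sender commits to a deceitfulness $\beta$: it reports $1$ always in state $1$, and with probability $\beta$ in state $0$. Users follow the report if and only if
$$\beta\le\beta':=\frac{\mu(1-c)}{(1-\mu)c},$$
so we restrict $\beta$ to $[0,\beta']$. Receiving the report raises a user's expected payoff by
$$\delta(\beta)=(1-\mu)c\,(\beta'-\beta)<1 .$$
A receiver guesses $1$ with probability $\mu+(1-\mu)\beta$, and everyone else guesses $0$. The sender's utility is the expected number of users who guess $1$.

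### B. Diffusion and platform adoption

A network is a connected simple graph with at least two users and degrees at most $\Delta$, where $\Delta\ge2$. We write $B_r(x)$ for the ball of radius $r$ around $x$, and $\partial Y$ for the set of edges with exactly one end in $Y$. Paths may repeat vertices.

The sender hands its report to a user $o$. Every receiver passes it to each friend on the same platform independently with probability $p\in(0,1)$, the *diffusiveness*. Equivalently, each edge is *open* independently with probability $p$, and the report reaches the open component, or *cluster*, of $o$ on the sender's platform. Let $\tau^S(x,y)$ be the probability that an open path inside $S$ joins $x$ to $y$. We omit $S$ when it is the whole network. We often use Harris's inequality, which says that increasing functions of the set of open edges are positively correlated [19].

All users start on the dominant platform $\mathbf A$. A user on platform $\mathbf P$ earns $b_{\mathbf P}$ for each friend there, where $b_{\mathbf A}>b_{\mathbf B}\ge0$. Suppose the sender moves to the unregulated platform $\mathbf B$. Let $S_t$ be the set of users on $\mathbf B$ after $t$ iterations, with $S_0=\emptyset$. User $i$, whose set of friends is $\mathcal N_i$, belongs to $S_{t+1}$ if and only if
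$$\delta(\beta)\,\tau^{S_t\cup\{i\}}(o,i)+b_{\mathbf B}|\mathcal N_i\cap S_t|\ \ge\ b_{\mathbf A}|\mathcal N_i\setminus S_t|. \tag{1}$$
This rule is monotone, so $S_t$ increases to a set $S_\infty$, which shrinks as $\beta$ grows. A user other than $o$ moves only after a friend has moved. Hence every nonempty $S_t$ is finite, is connected, and contains $o$.

## III. Strictest Effective Regulation

Let $\chi(G)=\sum_v\tau(o,v)$ be the expected audience on the full network $G$. For finite $G$, the sender's utilities on the two platforms are
$$U_{\mathbf A}(\beta)=(\mu+(1-\mu)\beta)\,\chi(G),\qquad U_{\mathbf B}(\beta)=(\mu+(1-\mu)\beta)\sum_{v\in S_\infty}\tau^{S_\infty}(o,v).$$
The sender accepts a regulation $\beta\le\rho$ on $\mathbf A$ when $U_{\mathbf A}(\rho)\ge U^*_{\mathbf B}:=\sup_\beta U_{\mathbf B}(\beta)$. As in [1], the strictest effective regulation is thus
$$\rho_{SE}=\max\Big\{0,\ \frac1{1-\mu}\Big(\frac{U^*_{\mathbf B}}{\chi(G)}-\mu\Big)\Big\}. \tag{2}$$
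The value $0$ means that misinformation can be eliminated. The value $\beta'$ means that it cannot be reduced at all.

### A. When the sender can take everyone

We work with a family $\mathcal G$ of finite or infinite networks, and seek constants that are uniform over it. The family has *polynomial growth* if a single polynomial in $r$ bounds $|B_r(x)|$ in all members.

A *local limit* of $\mathcal G$ is an infinite network in which every ball is isomorphic, center to center, to a ball of the same radius in some member. Since degrees are bounded, any sequence of rooted members whose sizes tend to infinity has a subsequence that converges, ball by ball, to a local limit.

**Definition 1.** *The family $\mathcal G$ is **viral** at $p$ if for every $\eta>0$ there is an $r$ such that, in every local limit, every connected set of $r$ users meets an infinite cluster with probability at least $1-\eta$. It is **pervasive** at $p$ if, with the same quantifiers, any two connected sets of $r$ users are joined by an open path with probability at least $1-\eta$.*

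Virality is a version of the uniform percolation condition of [15]. For finite networks it holds, for example, if a post given to any $r$ connected users reaches at least $\log|G|$ users with probability tending to one, uniformly, as $r\to\infty$. Pervasiveness implies virality, as one sees by moving the second set far away.

To describe bottlenecks, fix an integer $h\ge3$ and call a cycle *short* if it has at most $h$ edges. Within a given set of edges, link two edges if they lie on a common short cycle. The resulting connected classes are the *pieces* of that set.

**Definition 2.** *A **wall** is a finite set of edges that forms a single piece and contains an even number of edges of every short cycle. The family $\mathcal G$ has **no narrow walls** if there are integers $h$ and $\lambda$ such that, in every member, a path that crosses a wall $F$ an odd number of times has an endpoint within distance $\lambda|F|$ of $F$.*

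In a square grid, a wall is a closed fence. The condition says that a fence of $m$ edges can only cut off users within distance $O(m)$ of it. A single bridge between two large populations violates the condition.

Our main result is the following.

**Theorem 1.** *Let $\mathcal G$ have degrees at most $\Delta$ and no narrow walls, and let $0<p_0<p<1$. Suppose that*

1. *$\mathcal G$ has polynomial growth and is viral at $p_0$, or*
2. *$\mathcal G$ is pervasive at $p_0$.*

*Then there is $\sigma>0$ such that, at diffusiveness $p$, any two users $o,v$ of any member satisfy*
$$\tau^{B_R(o)}(o,v)\ge\sigma,\qquad R=\operatorname{dist}(o,v). \tag{3}$$
*Put $C=\Delta/((1-\mu)c\,p\,\sigma)$. Let $G$ be any network with degrees at most $\Delta$ that contains a member of $\mathcal G$ as a spanning subgraph. Wherever the sender is located, every user of $G$ follows it to $\mathbf B$ if $\beta\le\beta'-Cb_{\mathbf A}$. If $G$ is finite, then*
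$$\beta'-Cb_{\mathbf A}\ \le\ \rho_{SE}\ \le\ \max\Big\{0,\ \beta'-\frac{b_{\mathbf A}}{(1-\mu)c}\Big\}. \tag{4}$$

*Proof.* Lemma 2 in the Appendices proves (3) under Condition 2. Lemma 3 shows that Condition 1 implies Condition 2 with $p_0$ replaced by any value in $(p_0,p)$.

Let $\beta\le\beta'-Cb_{\mathbf A}$, which means $\delta(\beta)p\sigma\ge\Delta b_{\mathbf A}$. Measure distances in the spanning member. We show by induction that $B_k(o)\subseteq S_{k+1}$. User $o$ moves at the first iteration. A user $i$ at distance $k+1$ has a friend at distance $k$. If $B_k(o)\subseteq S_{k+1}$, then (3) gives $\tau^{S_{k+1}\cup\{i\}}(o,i)\ge p\sigma$, so (1) holds for $i$.

Hence all users move and $U^*_{\mathbf B}\ge U_{\mathbf A}(\beta)$, which gives the lower bound in (4). For the upper bound, note that $U_{\mathbf B}(\beta)\le U_{\mathbf A}(\beta)$ always, and that nobody moves unless $\delta(\beta)\ge b_{\mathbf A}$. ∎

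The constant $C$ does not depend on the number of users, so size gives the dominant platform no protection. Migration also proceeds at the highest possible speed in a member of $\mathcal G$, one step of distance per iteration.

### B. When the platform can enforce any regulation

For a sequence of finite networks $G_n$, we name the two extreme outcomes.

**Definition 3.** *Platform $\mathbf A$ has **full power** if, for all $b_{\mathbf A}>b_{\mathbf B}\ge0$, we have $\rho_{SE}(G_n)=0$ for large $n$. Regulation **collapses** if, for every $\rho<\beta'$ and every sufficiently small $b_{\mathbf A}$, we have $\rho_{SE}(G_n)\ge\rho$ for large $n$. For random networks, "for large $n$" means with probability tending to one.*

**Proposition 1.** *Let $H$ be an infinite network such that, for each $R$, the balls $B_R(o)$ of $G_n$ and $H$ agree for large $n$.*

1. *If $\chi(H)=\infty$ and $\tau(o,v)\to0$ in $H$ as $\operatorname{dist}(o,v)\to\infty$, then $\mathbf A$ has full power.*
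2. *If $\chi(G_n)\le\chi(H)<\infty$ for all $n$, then regulation collapses.*

*Proof.* In $H$, let $\chi_R=\sum_{v\in B_R(o)}\tau^{B_R(o)}(o,v)$. Then $\chi_R$ increases to $\chi(H)$.

1) We use an edge count in the manner of [4]. Run the adoption process on $H$ with $\beta=0$. Sum (1) over $i\in S_t$, taking each user at the iteration when it moves. Each edge inside $S_t$ contributes $b_{\mathbf A}$ to the right side at least once, and $b_{\mathbf B}$ to the left side at most once. Since $S_t$ is connected,
$$(b_{\mathbf A}-b_{\mathbf B})(|S_t|-1)\le\sum_{i\in S_t}\tau(o,i).$$
Only finitely many users have $\tau(o,i)>(b_{\mathbf A}-b_{\mathbf B})/2$. Hence $|S_t|\le m$ for some $m$ and all $t$. The process on $G_n$ is identical once the balls of radius $m+1$ agree, and a larger $\beta$ attracts fewer users. Thus $U^*_{\mathbf B}\le m$. Choosing $R$ with $\mu\chi_R>m$ gives $U_{\mathbf A}(0)>U^*_{\mathbf B}$ for large $n$.

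2) Fix $\beta<\beta'$ and $R$. If $\Delta b_{\mathbf A}\le\delta(\beta)p^R$, then all of $B_R(o)$ moves, by induction on distance. For large $n$ we obtain
$$U^*_{\mathbf B}/\chi(G_n)\ge(\mu+(1-\mu)\beta)\,\chi_R/\chi(H).$$
Now take $\beta$ close to $\beta'$ and $R$ large in (2). ∎

## IV. Discussion of Model Assumptions

### A. Networks without narrow walls

Take tori $(\mathbb Z/n\mathbb Z)^d$ of a fixed dimension $d\ge2$, and fix $h\ge4$. Add any friendships between users at lattice distance less than $h$. The additions may be as irregular as desired. These networks have polynomial growth, and we check that they have no narrow walls.

A wall $F$ lies in a lattice cube of side $O(|F|)$. If $n=O(|F|)$, then every user is within distance $O(|F|)$ of $F$. Otherwise, the lattice edges of $F$ can be viewed in $\mathbb Z^d$. They meet every unit square evenly, so they form the lattice boundary of a subset $Y$ of the cube. Each added edge closes a short cycle with a lattice path, so it belongs to $F$ exactly when it has one end in $Y$. Thus $F=\partial Y$, and a path crossing $F$ an odd number of times has an endpoint in the cube.

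### B. Necessity of the geometric conditions

Let $\mathbb T$ be the tree of degree three. Section V-A shows that $\mathbb T\times\mathbb Z$ has no narrow walls, and that on an interval of $p$ it is viral while $\tau(o,v)\to0$. Only finitely many users move there, by the proof of Proposition 1. So polynomial growth cannot be dropped from Condition 1.

The wall condition cannot be dropped from the theorem either. Fix $p\ge1/2$ exceeding some $p_0$ at which $\mathbb T\times\mathbb Z$ is pervasive. The product of $\mathbb T$ with a cycle of length $m$ has $\chi=\infty$. It also has $\tau(o,v)\le(1-(1-p)^m)^k$, where $k$ is the distance in the tree coordinate.

By Proposition 1, we can therefore choose a finite cubic graph of girth at least $m$ whose product with this cycle has $\rho_{SE}=0$ at $b_{\mathbf A}=1/m$, $b_{\mathbf B}=0$. These products violate (4) as $m\to\infty$. Yet they form a family that is pervasive at $p_0$, since its only local limit is $\mathbb T\times\mathbb Z$.

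### C. Shortest paths

Under the diffusion rule of [1], $\tau(o,v)$ is replaced by $p^{\operatorname{dist}(o,v)}$, which always tends to zero. The proof of Proposition 1 then gives full power whenever $\sum_vp^{\operatorname{dist}(o,v)}=\infty$ in $H$. This condition persists as $p$ grows, so that rule cannot produce the exodus of Theorem 1.

## V. Applications to Prototypical Networks

### A. Homogeneous networks

Let $H$ be a Cayley graph of an infinite finitely presented group. All users of $H$ are alike, and for some $h$ every cycle is a sum modulo two of short cycles. Examples are lattices, regular trees, and their products. Let $G_n=B_n(o)$.

The *epidemic threshold* $p_c$ is the infimum of the $p$ at which an infinite cluster exists. The *uniqueness threshold* $p_u$ is the infimum of the $p\le1$ at which there is almost surely exactly one. A set has *zero density* if the expected fraction of its first $n$ steps that simple random walk spends there tends to zero.

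**Proposition 2.** *For these networks, the following hold.*

1. *If $p<p_c$, regulation collapses.*
2. *If $p<p_u$ and $\Delta b_{\mathbf B}<b_{\mathbf A}$, then for every $\beta$ the users of $H$ who move have zero density.*
3. *If $p\ge p_c$ and $\tau(o,v)\to0$, platform $\mathbf A$ has full power.*
4. *If $p>p_u$, there is a constant $C$ such that all users of $H$, and of each $G_n$, move when $\beta\le\beta'-Cb_{\mathbf A}$. Regulation collapses.*

*Proof.* We have $\chi(H)<\infty$ if and only if $p<p_c$ [16]. Parts 1 and 3 thus follow from Proposition 1.

For part 2, put $\varepsilon=b_{\mathbf A}-\Delta b_{\mathbf B}$. By (1), a user $i$ who moves while a friend is still on $\mathbf A$ has $\tau(o,i)\ge\varepsilon$. Any other mover has a friend of that kind. So $\tau(o,i)\ge p\varepsilon$ throughout $S_\infty$. Lyons and Schramm [17, Sec. 4] show that, below $p_u$, simple random walk $(X_k)$ visits every cluster with frequency zero. Hence $\frac1n\sum_{k\le n}\mathbb E\,\tau(o,X_k)\to0$, and $S_\infty$ has zero density.

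For part 4, first take any $p_0$ at which the cluster of $o$ is infinite with probability $\theta>0$. Given $k$ and $u$, every sufficiently large set contains $k$ users at mutual distance greater than $2u$. The events that their clusters reach distance $u$ are independent. So the set misses all infinite clusters with probability at most
$$(1-\theta)^k+k\,\mathbb P(\text{the cluster of } o \text{ is finite and reaches distance } u).$$
Choosing $k$ and then $u$ large shows that $H$ is viral at $p_0$. If we choose $p_0<p$ with a unique infinite cluster, then $H$ is pervasive at $p_0$.

A wall $F$ meets every cycle evenly, so $F=\partial Y$ for some $Y$. One side of $F$, say $Y$, is finite. Otherwise both sides would contain arbitrarily large connected sets, and the event that all of $F$ is closed would contradict pervasiveness. A path crossing $F$ an odd number of times has an endpoint $x\in Y$. Like any infinite transitive graph, $H$ has a bi-infinite geodesic through $x$, and this geodesic crosses $F$ on both sides of $x$. Hence $2\operatorname{dist}(x,F)\le\operatorname{diam}F\le h|F|$.

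So Theorem 1 applies to $H$. Its induction uses only the balls $B_k(o)$, and therefore also applies to $G_n$. ∎

On $\mathbb Z^d$ with $d\ge2$, we have $p_c=p_u$ [19], so regulation collapses at every $p\ne p_c$. On a regular tree of degree at least three, the platform has full power for all $p\ge p_c$, in agreement with [1].

On $\mathbb T\times\mathbb Z^d$, we have $0<p_c<p_u<1$, and Hutchcroft and Pan [18] show that $\tau(o,\cdot)$ is square summable for $p<p_u$. The platform therefore has full power on $[p_c,p_u)$, and regulation collapses both below $p_c$ and above $p_u$.

### B. Small-world networks

Let $G_n$ be the $n\times n$ torus, with $n$ even, together with a uniformly random perfect matching of its users. Lattice edges represent local friendships, and matching edges represent weak ties. Duplicate edges are dropped.

Let $\xi(p)$ be the expected cluster size in $\mathbb Z^2$. We use the following classical facts [19]. The function $\xi$ is continuous and increasing on $[0,1/2)$, and diverges at $1/2$. There is no infinite cluster for $p\le1/2$, and there is exactly one for $p>1/2$. Let $p_*\in(0,1/2)$ be the unique solution of
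$$p\,(\xi(p)-1)=1 .$$

**Proposition 3.** *On these small-world networks, platform $\mathbf A$ has full power if $p_*\le p\le1/2$. Regulation collapses if $p<p_*$ or $p>1/2$.*

*Proof.* Let $p>1/2$. The tori have no narrow walls by Section IV-A. Their only local limit is $\mathbb Z^2$, which is pervasive at every $p_0>1/2$ by the preceding proof. Theorem 1 applies to $G_n$ with $\Delta=5$, whatever the matching.

For $p\le1/2$, let $H$ consist of copies of $\mathbb Z^2$ joined in a tree pattern, each user having one weak tie to another copy. Exploring a ball of fixed radius in $G_n$ reveals boundedly many random partners. With probability tending to one, they are far from $o$ and from each other on the torus. The ball then agrees with that of $H$.

Counting receivers by the number of weak ties used gives, when $\xi<\infty$,
$$\chi(H)=\xi+p\,\xi^2\sum_{k\ge0}\big(p(\xi-1)\big)^k .$$
So $\chi(H)$ is finite exactly when $p<p_*$.

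If $v$ is $k$ weak ties away from $o$, then $\tau(o,v)$ is $p^k$ times a product of $k+1$ lattice connection probabilities. These tend to zero with distance, because $\mathbb Z^2$ has no infinite cluster. Hence only finitely many $v$ have $\tau(o,v)$ above any given positive number. Proposition 1 gives full power on $[p_*,1/2]$.

For $p<p_*$, it remains to show $\chi(G_n)\le\chi(H)$. We use the lifting argument of [20]. Keep duplicate edges, which can only increase $\chi(G_n)$. Then $H$ is a covering graph of $G_n$. Explore the cluster of $o$ by testing, one at a time, untested edges from reached to unreached users. Lift each tested edge at the lift of its reached end, and read its state from percolation on $H$. Distinct edges and users have distinct lifts. This samples the cluster in $G_n$ correctly and maps it injectively into the cluster in $H$. ∎

Regulation collapses for different reasons on the two sides of the window. Below $p_*$ the audience is small, and the sender can take nearly all of it along. Above $1/2$ it can take the entire population. Inside the window, the sender depends on a huge audience reached through weak ties, which cannot carry the migration. This echoes the weakness of long ties in complex contagion [8].

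Without the matching, the same proof gives full power only at $p=1/2$, so the weak ties are what open the window. Moreover, $H$ contains a tree of degree three, so the sum in Section IV-C diverges for $p\ge1/2$. For every $p>1/2$, the shortest-path rule thus predicts full power on the very networks where regulation collapses.

## VI. Sympathizers and General Signals

Now let each user have its own parameter $c_i\in(\mu,1/2)$, as in [1], and let the sender commit to any public signal about the state.

**Proposition 4.** *Let $G$ be a finite network as in Theorem 1, and suppose $\varepsilon:=2\Delta b_{\mathbf A}/(\mu p\sigma)<1$. On $\mathbf B$, the sender can obtain at least $1-\varepsilon$ times the utility that any given signal yields on an unregulated $\mathbf A$.*

*Proof.* With probability $\varepsilon$, independently of the state, the sender announces the state using two new messages. Otherwise it uses the given signal. A receiver who acts only on the announcements already gains $\varepsilon\mu(1-c_i)\ge\varepsilon\mu/2$. With this bound in place of $\delta(\beta)$, the induction in Theorem 1 shows that all users move. The original messages induce the same beliefs as before. ∎

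On these networks, a policy that costs the sender more than a fraction $\varepsilon$ of its unregulated utility drives it away. This holds whatever form the policy takes and wherever the sympathizers are.

## VII. Discussion and Conclusion

This article separated two effects of diffusive news. It enlarges the audience that the sender could lose by leaving, which helps the regulator. It also makes the sender valuable to distant users, which helps the sender. The first effect prevails while the expected audience is unbounded but each distant user is rarely reached. On networks without narrow walls, the second prevails once news is pervasive. Under polynomial growth, it prevails as soon as news is uniformly viral.

The results have limits. They assume bounded degrees, and the constant $C$ is not optimized. We do not claim that uniform virality is necessary for an exodus on irregular networks. On homogeneous networks, we do not determine $\rho_{SE}$ in general at $p=p_u$, or between $p_c$ and $p_u$ when $\tau(o,v)$ fails to tend to zero.

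## Appendices

Give the edges independent uniform labels in $[0,1]$, and call an edge *$q$-open* if its label is at most $q$. This couples all values of diffusiveness.

### A. A cluster rarely misses many nearby users

Fix $0<q<q'<1$, numbers $\theta,\eta\in(0,1)$, and positive integers $r<L$. Let $K\subseteq\Lambda$ be finite sets of users. Call a user $y$ *exposed* to $K$ if:

- (E1) $r<\operatorname{dist}(y,K)\le L$ and $B_L(y)\subseteq\Lambda$;
- (E2) the $q$-cluster of $y$ has at least $r$ users with probability at least $\theta$;
- (E3) each connected set of $r$ users containing $y$ is joined to $K$ by a $q$-open path in $\Lambda$ with probability at least $1-\eta$.

The set $K$ is held fixed in these probabilities, so exposure is a deterministic property of $y$ and $K$.

**Lemma 1.** *Given $q,q',\theta$, there is $\eta>0$ such that for all $r<L$ there is $\kappa=\kappa(q,q',\theta,L,\Delta)>0$ with the following property. Let $T\subseteq\Lambda$ be nonempty finite sets in any network. Let $K\supseteq T$ be the random set of users joined to $T$ by $q'$-open paths in $\Lambda$. Then for every user $x$ and every $n\ge1$,*
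$$\mathbb P(x\text{ lies in a connected set of }n\text{ users exposed to }K)\le e^{-\kappa n}.$$

The overall strategy, the sprinkling in Step 1, and the comparison in Step 3 follow [12]. Step 2 replaces their random exploration with a deterministic greedy choice.

*Proof.* Choose $q_1\in(q,q')$ such that $1-q_1=(1-q)^{1+\alpha}$ with $0<\alpha\le1$. Put $z=(1-q_1)/(1-q')>1$. Choose an integer $M$, and then $\eta$, so that
$$z^{M\theta/8}\ge\frac2{q\theta},\qquad \eta^\alpha(1-q_1)^{-M}\le\frac\theta4 . \tag{5}$$
In Steps 1 and 2, $K$ is a fixed set. For $X\subseteq\Lambda\setminus K$, let $D(X)$ be the set of users joined to $X$ by $q_1$-open paths in $\Lambda\setminus K$. Let $N(X)$ be the number of edges, open or not, between $D(X)$ and $K$.

*Step 1: every exposed $y$ satisfies $\mathbb P(N(\{y\})\ge M)\ge3\theta/4$.*

Let $E$ be the event in (E2). By (E1), both $E$ and $N(\{y\})$ depend only on edges inside $\Lambda\setminus K$. Let $E'$ be the event that no $q_1$-open path in $\Lambda$ joins $y$ to $K$. It occurs when all edges counted by $N(\{y\})$ are $q_1$-closed. Therefore
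$$(1-q_1)^M\,\mathbb P(E,\ N(\{y\})<M)\le\mathbb P(E\cap E').$$

Condition on the $q$-cluster of $y$ in $\Lambda$ being a set $D_0$ with $|D_0|\ge r$ and $D_0\cap K=\emptyset$. Let $Z$ count the edges from $D_0$ to $\Lambda\setminus D_0$ whose outer end lies in $K$ or is joined to $K$ by a $q$-open path in $\Lambda\setminus D_0$. The conditioning does not affect the law of $Z$.

Without conditioning, $\mathbb E(1-q)^Z$ is the probability that no $q$-open path in $\Lambda$ joins $D_0$ to $K$. This is at most $\eta$ by (E3). With conditioning, each of the $Z$ edges is $q_1$-closed independently with probability $(1-q)^\alpha$. By Jensen's inequality, $E'$ has conditional probability at most $\mathbb E(1-q)^{\alpha Z}\le\eta^\alpha$. Step 1 now follows from (5) and (E2).

*Step 2: if $x$ lies in a connected set $\Pi$ of $n$ exposed users, then $\mathbb E\,z^{N(\{x\})}\ge e^{\kappa n}$.*

Write $f(X)=\mathbb E N(X)$ and $g_X(y)=\mathbb P(y\in D(X))$. Start with $X=\{x\}$. While some user of $\Pi$ has $g_X<\theta/2$, choose such a user $y$ adjacent to a user of $\Pi$ with $g_X\ge\theta/2$, and add $y$ to $X$. By Harris's inequality, just before the addition,
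$$q\theta/2\le g_X(y)<\theta/2. \tag{6}$$
When $y\notin D(X)$, the sets $D(\{y\})$ and $D(X)$ are disjoint. By Step 1 and (6), the addition therefore raises $f$ by at least $M(3\theta/4-\theta/2)$. Since also $f(\{x\})\ge3M\theta/4$, the final set satisfies
$$f(X)\ge|X|\,M\theta/4. \tag{7}$$

At the end, $g_X\ge\theta/2$ throughout $\Pi$. For each $y\in\Pi$, fix a shortest path to $K$. Its last edge is counted by $N(X)$ with probability at least $q^L\theta/2$. A given edge arises from at most $\Delta^L$ users $y$. Thus
$$f(X)\ge\frac\theta2\Big(\frac q\Delta\Big)^L n. \tag{8}$$

Consider the event that each added user belongs to $D(X')$, where $X'$ is the set to which it was added. This is an intersection of increasing events, each of probability at least $q\theta/2$ by (6). On it, $D(X)=D(\{x\})$. Harris's and Jensen's inequalities, followed by (5) and (7), give
$$\mathbb E\,z^{N(\{x\})}\ge(q\theta/2)^{|X|}\,z^{f(X)}\ge z^{f(X)/2}.$$
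By (8), Step 2 holds with $\kappa=(\theta/4)(q/\Delta)^L\log z$.

*Step 3: for the random set $K$ and $x\in\Lambda$, we have $\mathbb E[z^{N(\{x\})};\,x\notin K]\le1$.*

Condition on the $q_1$-cluster $D_1$ of $x$ in $\Lambda$. If it meets $T$, then $x\in K$. Otherwise, condition also on the set $K'$ of users joined to $T$ by $q'$-open paths in $\Lambda\setminus D_1$. Let $N'$ be the number of edges between $D_1$ and $K'$.

We have $x\notin K$ exactly when all these edges are $q'$-closed. In that case $K=K'$ and $N(\{x\})=N'$. The edges are known only to be $q_1$-closed, so this event has conditional probability $z^{-N'}$. This proves Step 3.

Finally, conditioning on $K$ does not affect the labels of edges inside $\Lambda\setminus K$. By Step 2, the expectation in Step 3 is at least $e^{\kappa n}$ times the probability in the lemma. ∎

### B. Derivation of (3) for pervasive families

We first record some facts about walls. A short cycle meets any boundary $\partial Y$ evenly, and it does so within a single piece. So every finite piece of $\partial Y$ is a wall. A path from $Y$ to its complement crosses some piece an odd number of times.

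For a piece $F$, let $\widehat F$ be the set of users on edges of $F$ or on short cycles through them. This set is connected and has at least $|F|/\Delta$ users. Each of its users is within distance $h$ of both ends of some edge of $F$. Any two ends of edges of $F$ are within distance $h|F|$.

Given $r$ and $K$, we always put
$$\ell=r+h+1,\qquad L=\ell+h,\qquad W=\{y:\operatorname{dist}(y,K)\le\ell\}.$$
Then, for every piece $F$ of $\partial W$,
$$r<\operatorname{dist}(y,K)\le L\quad\text{for all }y\in\widehat F. \tag{9}$$

If $\mathcal G$ is viral at $p_0$, then every user of every local limit has an infinite $p_0$-cluster with probability at least $\theta:=p_0^{r_0}/2$. Here $r_0$ corresponds to $\eta=1/2$ in Definition 1. To see this, open a tree of $r_0$ users containing the given user and apply Harris's inequality. We use this $\theta$ below.

**Lemma 2.** *If $\mathcal G$ has no narrow walls and is pervasive at $p_0<p$, then (3) holds for some $\sigma>0$.*

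*Proof.* Take $\eta$ from Lemma 1 with $q=p_0$ and $q'=p$. Take $r$ from the definition of pervasiveness with error $\eta/2$.

We claim that there is $L'\ge L+r$ with the following property. Let $y$ be a user in a member of $\mathcal G$, with some other user at distance greater than $L'$. Then (E2) holds for $y$, and any two connected sets of $r$ users that meet $B_L(y)$ are joined by a $p_0$-open path in $B_{L'}(y)$ with probability at least $1-\eta$.

Otherwise, counterexamples with $L'\to\infty$ would have a subsequence converging to a local limit. In that limit (E2) holds, and each of the finitely many pairs of sets is joined within some finite ball with probability greater than $1-\eta$. Both statements depend on a finite ball only, so they hold far along the subsequence. This contradiction proves the claim.

Put $\varepsilon=1/((\lambda+h)\Delta)\le1/4$. Choose $m_0\ge2L'$ such that $2\sum_{m\ge m_0}e^{-\kappa\varepsilon m}\le1/2$. If $R\le2m_0+\ell$, then a shortest path from $o$ to $v$ is open with probability at least $p^{2m_0+\ell}$. So assume $R>2m_0+\ell$.

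Let $\gamma_0=v,\gamma_1,\dots,\gamma_R=o$ be a shortest path. Apply Lemma 1 with
$$\Lambda=B_R(o),\qquad T=\{\gamma_0,\dots,\gamma_{m_0}\}.$$
The set $K$ is connected and has at least $r$ users.

Suppose $\operatorname{dist}(o,K)>m_0+\ell$. Then the first $m_0+1$ users of the path lie in $W$, and the last $m_0+1$ lie outside it. The path therefore crosses some wall $F\subseteq\partial W$ an odd number of times. Let $\gamma_k\gamma_{k+1}$ be a crossing edge, and put $m=\min\{k,R-k\}\ge m_0$.

One end of the path is within distance $(\lambda+h)|F|$ of $\gamma_k$. Hence $m\le(\lambda+h)|F|$ and $|\widehat F|\ge\varepsilon m$. Choose a connected set $\Pi\subseteq\widehat F$ of $\lceil\varepsilon m\rceil$ users containing $\gamma_k$.

Each $y\in\Pi$ is within distance $m/4$ of $\gamma_k$. Consequently $\operatorname{dist}(y,v)>L'$ and
$$B_{L'}(y)\subseteq B_k(\gamma_k)\subseteq\Lambda .$$
By (9), condition (E1) holds, and $K$ contains a connected set of $r$ users meeting $B_L(y)$. The claim then gives (E2) and (E3). So all of $\Pi$ is exposed.

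Each value of $m$ arises from at most two values of $k$. Lemma 1 and a union bound therefore give
$$\mathbb P\big(\operatorname{dist}(o,K)>m_0+\ell\big)\le1/2 .$$
The complementary event is increasing. If it occurs, and all edges inside $T$ and inside $B_{m_0+\ell}(o)$ are open, then $v$ is joined to $o$ in $\Lambda$. The number of these edges is bounded uniformly over $\mathcal G$. Harris's inequality completes the proof. ∎

### C. From viral to pervasive

**Lemma 3.** *If $\mathcal G$ has polynomial growth, has no narrow walls, and is viral at $p_0$, then it is pervasive at every $p_2\in(p_0,1)$.*

*Proof.* Fix $p_1\in(p_0,p_2)$ and a local limit $H$. The growth bound and the wall condition concern finite subgraphs, so $H$ inherits them. It suffices to show that almost surely all infinite $p_1$-clusters of $H$ lie in one $p_2$-cluster. Two sets that both meet infinite $p_0$-clusters are then joined at $p_2$, and virality gives pervasiveness.

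Take $\eta$ from Lemma 1 with $q=p_0$ and $q'=p_1$, and take $r$ from the definition of virality. Fix a user $o$ and write $B_k=B_k(o)$. For large $n$, put
$$J=\lceil\log^2n\rceil,\qquad n'=3n+\lambda\Delta|B_{2n}|,\qquad\Lambda=B_{n'},\qquad T=B_{n'}\setminus B_{n'-1}.$$
A wall inside $B_{2n}$ has at most $\Delta|B_{2n}|$ edges. The wall condition and the choice of $n'$ thus imply:

$(\ast)$ A path with both ends in $T$ crosses every wall inside $B_{2n}$ an even number of times.

Call a $p_1$-cluster of $\Lambda$ *long* if it meets $T$. The set $K$ of Lemma 1 is the union of the long clusters. An infinite open path starting in $\Lambda$ reaches $T\subseteq K$ before it leaves $\Lambda$. Hence every $y\in B_{2n+J}$ with $r<\operatorname{dist}(y,K)\le L$ is exposed. By (9) and Lemma 1, the following holds except with probability at most $|B_{2n}|e^{-\kappa J}=o(1)$:

$(\ast\ast)$ Every piece of $\partial W$ with an edge in $B_{2n}$ has at most $\Delta J$ edges.

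Condition on a set of $p_1$-open edges satisfying $(\ast\ast)$. We show that, with conditional probability $1-o(1)$, all long clusters meeting $B_n$ are joined at $p_2$. We may assume that $K$ meets $B_n$.

*Step 1: a path $P$ in $B_{2n}$ that avoids $W$ has endpoints at distance at most $J':=(2\lambda+h)\Delta J$.*

From one end of $P$, walk inside $B_{2n}$ to $K$, and then inside $K$ to $T$. This walk crosses $\partial W$ an odd number of times, and only inside $B_{2n}$. By $(\ast\ast)$, it crosses some wall $F\subseteq\partial W$ with $|F|\le\Delta J$ an odd number of times.

Its end in $T$ is at distance at least $n-h\Delta J>\lambda|F|$ from $F$. So its starting point is within distance $\lambda|F|$ of $F$. Prefixing the walk with $P$ adds no crossing, so the same holds for the other end of $P$. Since $F$ has diameter at most $h|F|$, Step 1 follows.

*Step 2: merging in successive annuli, as in [13].*

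Put $R_j=2n-j\lfloor n/J\rfloor$ and $Q_j=B_{R_{j-1}}\setminus B_{R_j}$. At stage $j=1,\dots,J$, reveal which edges inside $Q_j$ are $p_2$-open. Two long clusters are in the same *$j$-class* if they are joined in $\Lambda$ by $p_1$-open edges and the $p_2$-open edges revealed up to stage $j$. Let $\nu_j$ be the number of $j$-classes containing a long cluster that meets $B_{R_j}$. Then $\nu_0\le|B_{2n}|$.

Condition on the first $j-1$ stages. Call a $(j-1)$-class *deep* if one of its clusters meets $B_{R_j}$. If at most one class is deep, then $\nu_j\le1$. Otherwise, fix a deep class $\mathcal X$. Assign every user of $H$ to a nearest long cluster, and let $Y$ be the set of users assigned to clusters in $\mathcal X$.

Walk from $T$ to $B_{R_j}$ inside a cluster of $\mathcal X$. Continue inside $B_{R_j}$ to a cluster of another deep class, and return to $T$ inside that cluster. This walk crosses $\partial Y$ an odd number of times, and only inside $B_{R_j}$. Let $F$ be a piece of $\partial Y$ that it crosses an odd number of times. By $(\ast)$, $F$ is not contained in $B_{2n}$. The connected set $\widehat F$ therefore contains a path across $Q_j$.

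Divide $Q_j$ into disjoint concentric layers of width $2J'$. Their number is of order $n/\log^4n$. For large $n$, within each layer this path has a subpath whose endpoints are more than $J'$ apart and whose users $y$ all have $B_{\ell+2h}(y)$ inside the layer. By Step 1, one of these users $y$ lies in $W$.

This $y$ is within distance $h$ of both ends of an edge of $F$. One end is assigned to a cluster in $\mathcal X$, and the other to a cluster outside $\mathcal X$. Both ends are within distance $\ell+h$ of $K$, so both clusters meet $B_{\ell+2h}(y)$. Each layer thus contains a path of at most $2\ell+4h$ edges from $\mathcal X$ to another class counted by $\nu_{j-1}$.

These paths are disjoint, and their edges were not examined at earlier stages. They are $p_2$-open independently, each with conditional probability at least $(p_2-p_1)^{2\ell+4h}$. So $\mathcal X$ fails to merge with another class counted by $\nu_{j-1}$ with probability $\exp(-\Omega(n/\log^4n))$.

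There are $J$ stages, with at most $|B_{2n}|$ deep classes in each. By polynomial growth, no failure occurs with probability $1-o(1)$. In that case, at every stage with two or more deep classes, each class counted by $\nu_j$ contains at least two classes counted by $\nu_{j-1}$. Hence
$$\nu_j\le\max\{1,\nu_{j-1}/2\}\quad\text{for all }j.$$
Since $2^J>|B_{2n}|$ for large $n$, we get $\nu_J\le1$. As $R_J\ge n$, all long clusters meeting $B_n$ are joined at $p_2$.

Any two fixed users in infinite $p_1$-clusters belong, for large $n$, to long clusters meeting $B_n$. Letting $n\to\infty$ shows that they are almost surely joined at $p_2$. ∎

## References

[1] S. Sasaki and C. Langbort, "Misinformation regulation in the presence of competition between social media platforms (extended version)," arXiv:2402.09639, 2024.

[2] M. Horta Ribeiro et al., "Do platform migrations compromise content moderation? Evidence from r/The_Donald and r/Incels," arXiv:2010.10397, 2020.

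[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[4] S. Morris, "Contagion," *Rev. Econ. Stud.*, vol. 67, 2000.

[5] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. ACM SIGKDD*, 2003.

[6] Y. Liu, P. Yildirim, and Z. J. Zhang, "Social media, content moderation, and technology," arXiv:2101.04618, 2021.

[7] C. Dwork, C. Hays, J. Kleinberg, and M. Raghavan, "Content moderation and the formation of online communities: A theoretical framework," arXiv:2310.10573, 2023.

[8] D. Centola and M. Macy, "Complex contagions and the weakness of long ties," *Amer. J. Sociol.*, vol. 113, 2007.

[9] G. R. Grimmett and J. M. Marstrand, "The supercritical phase of percolation is well behaved," *Proc. Roy. Soc. London A*, vol. 430, 1990.

[10] D. Contreras, S. Martineau, and V. Tassion, "Supercritical percolation on graphs of polynomial growth," arXiv:2107.06326, 2021.

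[11] E. Candellero and A. Teixeira, "Percolation and isoperimetry on roughly transitive graphs," arXiv:1507.07765, 2015.

[12] S. Diskin, P. Easo, R. Ramanan Radhakrishnan, B. Sudakov, and V. Tassion, "Supercritical sharpness of percolation," arXiv:2603.03257, 2026.

[13] I. Benjamini and V. Tassion, "Homogenization via sprinkling," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, 2017.

[14] Á. Timár, "Cutsets in infinite graphs," *Combin. Probab. Comput.*, vol. 16, 2007.

[15] R. H. Schonmann, "Stability of infinite clusters in supercritical percolation," *Probab. Theory Related Fields*, vol. 113, 1999.

[16] H. Duminil-Copin and V. Tassion, "A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model," *Comm. Math. Phys.*, vol. 343, 2016.

[17] R. Lyons and O. Schramm, "Indistinguishability of percolation clusters," *Ann. Probab.*, vol. 27, 1999.

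[18] T. Hutchcroft and M. Pan, "Dimension jump at the uniqueness threshold for percolation in $\infty+d$ dimensions," arXiv:2412.15895, 2024.

[19] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[20] I. Benjamini and O. Schramm, "Percolation beyond $\mathbb Z^d$, many questions and a few answers," *Electron. Commun. Probab.*, vol. 1, 1996.
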